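\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\f}{\mathfrak f}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title[Randomized iterated Tikhonov regularization on growing subspaces]{Randomized Krylov-Projected Iterated Tikhonov Regularization on Growing Subspaces: Pathwise Error Bounds and Blockwise Complexity}
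\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textbf{Abstract.} We study solvable systems of $q$ linear equations with noisy data and a strongly convex penalty. The unknown lies in a Hilbert space and each equation has finitely many measurements. Verma, Bajpai and Giri showed that their randomized Krylov-projected iterated Tikhonov method converges almost surely to the solution of a fixed projected system, provided that this system is solvable. We modify the method so that its subspaces grow. Given the noise levels and bounds for the operator norms, the modified method stops on every sample path and approximates the solution of the original system. Under a variational source condition with concave function $\varphi$, its Bregman error is $O(\varphi(\delta))$ on every path. Up to an additive logarithm, the expected number of products with the $i$-th operator is bounded in terms of $\sqrt{\varphi(\delta)}/\delta$ and the singular values of that operator alone. For H\"older source conditions, polynomial singular value decay and a sufficiently large fixed Krylov depth, no randomized algorithm needs fewer products in the worst case, up to constants and the additive term. Algorithms that always apply all $q$ operators together need more, by a power of $q$, when the noise is small. Proximal steps are counted separately and are not accelerated.
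\end{quote}

\section{Introduction}

We consider the system
\begin{equation}\label{sys}
\T_iu=v_i,\qquad i=1,\dots,q,
\end{equation}
where $\U$ is a real Hilbert space and $\T_i:\U\to\V_i=\R^{d_i}$ is bounded and linear. None of our error or cost bounds depends on the dimensions $d_i$, so they are uniform over discretizations of an ill-posed problem. Write $\T=(\T_1,\dots,\T_q)$, $v=(v_1,\dots,v_q)$ and $\V=\prod_i\V_i$. Let $\f:\U\to\R\cup\{+\infty\}$ be proper, lower semi-continuous and $\nu$-strongly convex. We assume that \eqref{sys} has a solution in $\operatorname{dom}\f$, and we seek the solution $u^\dagger$ with the least value of $\f$. We are given data $v_i^\delta$ and positive numbers $\delta_i,\Lambda_i$ such that
\[
\|v_i^\delta-v_i\|\le\delta_i,\qquad \|\T_i\|\le\Lambda_i .
\]
Put $\delta=(\sum_i\delta_i^2)^{1/2}$ and $\Lambda=(\sum_i\Lambda_i^2)^{1/2}$. These assumptions hold throughout. Arithmetic and proximal steps are taken to be exact.

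Iterated Tikhonov regularization with a convex penalty was developed by Jin and Lu \cite{JL}. Verma, Bajpai and Giri \cite{VBG} combined a randomized version of it with the stopping strategy of \cite{HJLZ} and with Krylov projection. Their methods \texttt{RIGKT} and \texttt{RIAT} replace each $\T_i$, once and for all, by a rank-$l$ Golub--Kahan or Arnoldi approximation. Their main result \cite[Theorems 4.2 and 5.2]{VBG} assumes that the projected system is solvable and that the inner loops have bounded length. It gives finite termination, and convergence almost surely and in mean square to the $\f$-minimizing solution of the \emph{projected} system. It gives no rate and no rule for choosing $l$. We show in Section~\ref{s:frozen} that the solvability assumption fails for small noise unless the Krylov process breaks down on the exact data, and that the limit need not be $u^\dagger$.

Several neighbouring results are known. Jin \cite{Jin} recently proved that loping stochastic mirror descent with a posteriori stopping has expected Bregman error $O(\delta^p)$ under a H\"older variational source condition of order $p$. That work also covers Banach spaces and nonlinear equations. It uses no projection, and its error estimate is balanced after about $q\delta^{p-2}$ steps. For one equation and a quadratic penalty, the iterated Golub--Kahan--Tikhonov method is analysed in \cite{BDFR}, and the number of conjugate gradient steps is bounded through the singular values in \cite[Chapter 7]{EHN}. Generalized Krylov methods \cite{LRV,PSK} enlarge a subspace by residuals in order to minimize a Tikhonov-type functional. In smooth optimization, \cite{Liu} combines deflation with acceleration to exploit the spectrum of a single Hessian, and \cite{AQRY,NS} accelerate coordinate descent by non-uniform sampling.

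Our question is how often \emph{each} operator has to be applied when the equations are coupled through a common unknown and a possibly non-smooth penalty. We use the quantities
\begin{equation}\label{Psi}
\Psi(s):=\sup\{\f(u^\dagger)-\f(u):\|\T u-v\|\le s\},\qquad
\kappa:=\frac1\delta\sqrt{\frac{\Psi(\delta)}{\nu}} .
\end{equation}
Fix a Krylov depth $l\ge1$. Let $\sigma_1(\T_i)\ge\sigma_2(\T_i)\ge\cdots$ be the singular values of $\T_i$, continued by zeros, and set
\begin{equation}\label{ni}
s_i(0):=\Lambda_i,\quad
s_i(k):=\Big(\frac1k\sum_{j>k}\sigma_j(\T_i)^{4l}\Big)^{\frac1{4l}}\ \ (k\ge1),\quad
n_i:=\min_{k\ge0}\{k+\kappa s_i(k)\}.
\end{equation}
For example, $n_i\lesssim(1+\Lambda_i\kappa)^{1/(1+a)}$ if $\sigma_j(\T_i)\le\Lambda_ij^{-a}$ and $4la>1$.

\subsection{Contributions}
We keep the Tikhonov steps and step-size rule of \cite{VBG}. We change the projection, add a scalar rescaling, and use a new outer loop and stopping test. The positive results concern this modified method.
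\begin{itemize}
\item The method stops on every sample path, and its Bregman distance to $u^\dagger$ is at most $8\tau\Psi(\delta)$ on every path, where $\tau>1$ is the discrepancy parameter (Theorem~\ref{main}). Here $\Psi(\delta)\to0$ as $\delta\to0$. No solvability of a projected system and no bound on the inner loops is assumed.
\item The expected number of products with $\T_i$ and $\T_i^*$ is $O\big(l\,(n_i+\log(2q+\Lambda\kappa))\big)$. The other equations enter only through $\kappa$ and the logarithm. The method knows neither $\Psi$ nor the singular values.
\item For H\"older source conditions and decay $j^{-a_i}$ with $a_i=0$ or $4la_i>1$, the total count is optimal in the worst case among all randomized algorithms, up to constants and the additive term (Theorem~\ref{lower}). With a common decay exponent $a$ and small noise, every algorithm that uses only $\T$ and $\T^*$ needs more in the worst case, by a factor of order $q^{a/(1+a)}$. This includes conjugate gradients.
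\end{itemize}

Several ingredients are borrowed. Projection in the data space is the dual least-squares method \cite[Section 3.3]{EHN}. The Gaussian probes are the range finder of \cite{HMT}, and sampling in proportion to operator norms follows \cite{AQRY,NS}. The rescaling is modelled on \cite{Pet} and the averaging on residual smoothing \cite{ZW}. Bounding increments by the decrease of the error follows \cite{HNS}. The lower bound adapts the Gaussian conditioning argument of \cite{BHSW}.

\subsection{Organization}
Section~\ref{s:prelim} collects tools. Section~\ref{s:method} describes the method and Section~\ref{s:conv} analyses it. Section~\ref{s:lower} proves the lower bounds, and Section~\ref{s:concl} concludes.

\section{Preliminaries}\label{s:prelim}

\subsection{Tools from convex analysis}
As in \cite{VBG}, $\nu$-strong convexity means that $\f-\nu\|\cdot\|^2$ is convex. The conjugate $\f^*$ is then finite and differentiable, and $u=\nabla\f^*(\zeta)$ is the minimizer of $\f-\ip\zeta\cdot$. For this $u$ we have $\f(u)+\f^*(\zeta)=\ip\zeta u$, and for all $w,\xi\in\U$
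\begin{gather}
D_\f^\zeta(w,u):=\f(w)+\f^*(\zeta)-\ip\zeta w\ge\nu\|w-u\|^2,\label{breg}\\
\nu\|\nabla\f^*(\xi)-u\|^2\le\f^*(\xi)-\f^*(\zeta)-\ip{\xi-\zeta}u\le\frac1{4\nu}\|\xi-\zeta\|^2;\label{smooth}
\end{gather}
see \cite[Section 3.5]{Zal}. We start from $\zeta=0$. Another starting point $\zeta_0$ amounts to replacing $\f$ by $\f-\ip{\zeta_0}\cdot$.

\begin{lemma}\label{l:psi}
The function $\Psi$ is finite, non-decreasing and concave, with $\Psi(0)=0$. Hence $\Psi(cs)\le c\Psi(s)$ for $c\ge1$. Moreover, $\Psi(s)\to0$ as $s\to0$.
\end{lemma}
\begin{proof}
The function $s\mapsto\inf\{\f(u):\|\T u-v\|\le s\}$ is convex, non-increasing and bounded below, and it equals $\f(u^\dagger)$ at $0$. This gives the first claims. Choose $u_n$ with $\|\T u_n-v\|\le1/n$ and $\f(u_n)\le\f(u^\dagger)-\Psi(1/n)+1/n$. By strong convexity $(u_n)$ is bounded. A weak cluster point solves \eqref{sys}, so weak lower semi-continuity gives $\f(u^\dagger)\le\f(u^\dagger)-\lim_n\Psi(1/n)$.
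\end{proof}

A variational source condition \cite{HKPS}, in its weakest form, says that $\f(u^\dagger)-\f(u)\le\varphi(\|\T u-v\|)$ for all $u$, with $\varphi$ non-decreasing. It is equivalent to $\Psi\le\varphi$. In particular,
\begin{equation}\label{bench}
\T^*\lambda^\dagger\in\partial\f(u^\dagger)\quad\Longrightarrow\quad\Psi(s)\le\|\lambda^\dagger\|\,s .
\end{equation}

\subsection{Tools from random matrix theory}
A Gaussian matrix has independent $N(0,1)$ entries. If $F$ is fixed and $\Omega$ is Gaussian with $m$ columns, then \cite[Proposition 10.1]{HMT}
\begin{equation}\label{G1}
\E\|F\Omega\|\le\sqrt m\,\|F\|+\|F\|_{\mathrm F}.
\end{equation}
Let $B\in\R^{d\times d}$ and $k\ge1$. Let $\Omega$ be Gaussian with at least $4k$ columns, and let $Q$ be an orthogonal projector whose range contains $\Ran(B\Omega)$. With $\Sigma^2=\sum_{j>2k}\sigma_j(B)^2$,
\begin{equation}\label{G2}
\E\|(I-Q)B\|_{\mathrm F}\le\sqrt3\,\Sigma,\qquad
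\E\|(I-Q)B\|\le(1+\sqrt2)\,\sigma_{2k+1}(B)+\frac{e\,\Sigma}{\sqrt k}.
\end{equation}
These are \cite[Theorems 10.5 and 10.6]{HMT} with target rank and oversampling both equal to $2k$. If $4k>d$, both left sides vanish. We also use the Chernoff bound $\PP(\chi^2_m\le ym)\le(ey)^{m/2}$ for $0<y\le1$. Finally, an $N\times N$ Gaussian matrix $Z$ satisfies $\PP(\|Z^{-1}\|\ge x\sqrt N)\le2.35/x$ \cite[Theorem 3.3]{SST}.

\section{The proposed method}\label{s:method}

\subsection{Why the projection must change}\label{s:frozen}
Suppose that $l$ Golub--Kahan or Arnoldi steps, started from $w\ne0$, do not break down. They give an approximation $\T_i^l=UHV^*$. Here $U$ and $V$ have orthonormal columns, $w=\|w\|Ue_1$, and $H\in\R^{(l+1)\times l}$ is upper Hessenberg with non-zero subdiagonal. In \cite{VBG} the starting vector is $w=v_i^\delta$, and the iteration stops only if
\begin{equation}\label{oldstop}
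\gamma\,\|(\gamma I+HH^*)^{-1/2}U^*(\T_i^lu-v_i^\delta)\|^2\le\tau^2\delta_i^2
\end{equation}
for every $i$.

\begin{proposition}
Fix $l$, and suppose that for some $i$ the process started from the exact data $v_i$ does not break down in $l$ steps. Then, for all sufficiently small $\delta_i$, the approximation built from $v_i^\delta$ satisfies $v_i\notin\Ran\T_i^l$, and \eqref{oldstop} fails for all $u$ and all $\gamma>0$.
\end{proposition}
\begin{proof}
Let $y$ be a unit vector spanning $\ker H^*$. If $y_1=0$, the equations $H^*y=0$ give successively $y_2=\dots=y_{l+1}=0$. Hence $\operatorname{dist}(w,\Ran\T_i^l)=\|w\||y_1|>0$. This quantity is continuous in $w$ near $v_i$, so for $w=v_i^\delta$ it exceeds $\tau\delta_i>\delta_i$ when $\delta_i$ is small. Thus $v_i\notin\Ran\T_i^l$. Since $(\gamma I+HH^*)y=\gamma y$, the left side of \eqref{oldstop} is at least $\ip y{HV^*u-\|w\|e_1}^2=\|w\|^2y_1^2>\tau^2\delta_i^2$.
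\end{proof}

The theorem of \cite{VBG} is therefore best read as a statement about fixed matrices $\T_i^l$ that define a solvable system. Even then the limit can differ from $u^\dagger$. Take $q=1$, $\T=I$ on $\R^2$, $v=(1,1)$ and $\f(u)=\frac12(u_1^2+2u_2^2)$. The Krylov space is $\R v$ and the projected equation is $u_1+u_2=2$. Its $\f$-minimizing solution is $(4/3,2/3)$, whereas $u^\dagger=(1,1)$.

\subsection{The projected iteration}
Let $\W_i\subset\V_i$ be a subspace with orthonormal basis $U_i$ and projector $P_i=U_iU_i^*$, and let $\W=\prod_i\W_i$. We use the equations $U_i^*\T_iu=U_i^*v_i$, which $u^\dagger$ always satisfies. We store $\T_i^*U_i$, at the cost of one product with $\T_i^*$ for each basis vector.

Choose $\tau>1$ and $\mu_0,\mu_1>0$ subject to the condition of \cite{VBG},
\begin{equation}\label{par}
\mathfrak C_0:=1-\frac1\tau-\frac{\mu_0}{4\nu}>0,\qquad\text{and put}\quad\beta:=\frac{\tau\mathfrak C_0}4 .
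\end{equation}
Let $\omega_i=\delta_i/\delta$ and $\omega_{\min}=\min_i\omega_i$. For $\lambda\in\W$ and a tolerance $\eps\ge\delta$, write
\begin{gather*}
u(\lambda)=\nabla\f^*(\T^*\lambda),\qquad r(\lambda)=\T u(\lambda)-v^\delta,\\
|\lambda|_\omega=\sum_i\omega_i\|\lambda_i\|,\qquad
\mathfrak a(\lambda)=\ip\lambda{r(\lambda)}+(1+2\beta)\eps|\lambda|_\omega .
\end{gather*}
A \emph{Tikhonov step} with index set $J$ and parameter $\gamma>0$ computes
\[
A_i=\gamma I+U_i^*\T_i\T_i^*U_i,\quad h_i=A_i^{-1/2}U_i^*r_i(\lambda),\quad
\Delta=\{i\in J:\gamma\|h_i\|^2>\tau^2\eps^2\omega_i^2\}.
\]
If $\Delta=\emptyset$, it does nothing. Otherwise it sets $z_i=U_iA_i^{-1/2}h_i$ for $i\in\Delta$ and $z_i=0$ for $i\notin\Delta$, and updates
\[
\lambda\leftarrow\lambda-tz,\qquad t=\min\Big\{\frac{\mu_0\Phi}{\|\T^*z\|^2},\mu_1\Big\},\qquad\Phi=\sum_{i\in\Delta}\|h_i\|^2 .
\]
We use the convention $1/0=\infty$.

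\begin{algo}[Projected iteration]\label{inner}
Given $\W$, $\eps$ and $\lambda\in\W$, repeat the following \emph{cycle}.
\begin{enumerate}[1.]
\item Perform finitely many Tikhonov steps, each with one randomly drawn index and any $\gamma>0$.
\item Perform a Tikhonov step with $J=\{1,\dots,q\}$ and $\gamma=\Lambda^2$. If $\Delta\ne\emptyset$, start a new cycle.
\item If $\mathfrak a(\lambda)>\beta\eps|\lambda|_\omega$, replace $\lambda$ by $(1-\vartheta)\lambda$, where $\vartheta=\min\{1,2\nu\mathfrak a(\lambda)/\|\T^*\lambda\|^2\}$, and start a new cycle. Otherwise return $\lambda$.
\end{enumerate}
\end{algo}

Steps 1 and 2 are the inner and outer updates of \cite{VBG}. The number of steps and the parameters in Step 1 may be chosen by any measurable rule from the past. Algorithm~\ref{inner} uses only the stored matrices and forms no product with $\T_i$ or $\T_i^*$.

\subsection{Growing the subspaces}
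Let $m_0=2+\lceil\log_2q\rceil$. For each $i$ and each $b\ge1$, let $\Omega_{i,b}$ be an independent Gaussian matrix of size $d_i\times2^bm_0$. The $b$-th \emph{probe} of block $i$ is
\[
Y_{i,b}=(\T_i\T_i^*)^l\,\Omega_{i,b}.
\]
Its columns lie in the space built by $l$ block Golub--Kahan steps from $\Omega_{i,b}$. Let $Q_{i,b}$ be the orthogonal projector onto the span of the columns of $Y_{i,1},\dots,Y_{i,b}$, with $Q_{i,0}=0$. We estimate $\|(I-Q_{i,b})\T_i\|$ by
\[
\eta_{i,0}=\Lambda_i,\qquad\eta_{i,b}=\min\{\eta_{i,b-1},\hat\eta_{i,b}\},\qquad
\hat\eta_{i,b}=\bigg(\frac{\|(I-Q_{i,b-1})Y_{i,b}\|}{\sqrt{2^bm_0}}\bigg)^{1/(2l)} .
\]

\begin{algo}[\texttt{RIGKT} on growing subspaces]\label{outer}
Set $\lambda=0$, $\W_i=\{0\}$, $b_i=0$ and $\alpha=1/\Lambda$. If $\|r(0)\|\le3\tau\delta$, return $\lambda$. Otherwise let $L$ be the largest integer with $16^L\delta\le\|r(0)\|$, set $\eps=16^L\delta$, and repeat the following \emph{round}.
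\begin{enumerate}[1.]
\item \emph{Probe.} For each $i$, while $\alpha\eta_{i,b_i}>2^{b_i}m_0$, increase $b_i$ by one, compute $Y_{i,b_i}$ and add its columns to $\W_i$. Then set
\[
M_i=1+\lfloor\alpha\eta_{i,b_i}\rfloor,\qquad M=\sum_iM_i,\qquad\pi_i=M_i/M .
\]
\item \emph{Visit.} Run Algorithm~\ref{inner} from $\lambda$ to obtain $\lambda^0$. For $j=0,\dots,M-1$, draw $i_j$ independently of the past with $\PP(i_j=i)=\pi_i$, add $r_{i_j}(\lambda^j)$ to $\W_{i_j}$, and run Algorithm~\ref{inner} from $\lambda^j$ to obtain $\lambda^{j+1}$. Set $\lambda=\lambda^M$.
\item \emph{Test.} Compute $\bar u=\frac1M\sum_{j<M}u(\lambda^j)$ and $\bar r=\T\bar u-v^\delta$, and add $\bar r_i$ to $\W_i$ for each $i$. The round \emph{succeeds} if $\|\bar r\|\le3\tau\eps$, and \emph{fails} otherwise.
\item If the round succeeds and $\eps=\delta$, return $\lambda$. If it succeeds and $\eps>\delta$, replace $\eps$ by $\eps/16$. Before the next round, double $\alpha$.
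\end{enumerate}
For the returned $\lambda$, the output is $u^\delta=u(\lambda)$ and $\zeta^\delta=\T^*\lambda$.
\end{algo}

We write $\mathcal N_i$ for the number of products of $\T_i$ or $\T_i^*$ with a single vector. Note that $\dim\W_i\le\mathcal N_i$.

\section{Convergence Analysis}\label{s:conv}

In this section $c$ and $C$ denote positive constants that depend only on $\tau,\mu_0,\mu_1$ and $\nu$. For $\eps\ge\delta$ define
\[
\Gamma_\eps(\lambda):=\f(u^\dagger)+\f^*(\T^*\lambda)-\ip\lambda{v^\delta}+(1+2\beta)\eps|\lambda|_\omega .
\]
Since $|\ip\lambda{v^\delta-v}|\le\delta|\lambda|_\omega$, we have
\begin{align}
\Gamma_\eps(\lambda)&\ge D_\f^{\T^*\lambda}(u^\dagger,u(\lambda))+2\beta\eps|\lambda|_\omega\ge0,\label{Glow}\\
\Gamma_\eps(\lambda)&=\f(u^\dagger)-\f(u(\lambda))+\mathfrak a(\lambda).\label{Gid}
\end{align}
The value $\Gamma_0:=\Gamma_\eps(0)$ does not depend on $\eps$, and
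\begin{equation}\label{G0}
\nu\|u(0)-u^\dagger\|^2\le\Gamma_0=\f(u^\dagger)-\f(u(0))\le\Psi(\delta+\|r(0)\|).
\end{equation}

\subsection{Monotonicity and finite termination}

\begin{lemma}\label{l:inner}
Start Algorithm~\ref{inner} from $\lambda\in\W$ with $\Gamma_\eps(\lambda)\le\Gamma_0$. Along every sample path, no step increases $\Gamma_\eps$, and every cycle except the last lowers it by at least $c\,\eps^2\omega_{\min}^2/(q\Lambda^2)$. Hence the algorithm stops. Its output $\lambda^+$ satisfies
\begin{align}
\|P_ir_i(\lambda^+)\|&\le\sqrt2\,\tau\eps\omega_i\qquad(i=1,\dots,q),\label{P1}\\
\Gamma_\eps(\lambda^+)&\le2\big(\f(u^\dagger)-\f(u(\lambda^+))\big),\label{P2}\\
\nu\|u(\lambda^+)-u(\lambda)\|^2&\le C_1\big(\Gamma_\eps(\lambda)-\Gamma_\eps(\lambda^+)\big),\label{P3}
\end{align}
where $C_1=5+2(1+\sqrt2\tau)/\beta$.
\end{lemma}
\begin{proof}
Let $\xi$ be the current iterate, and consider a Tikhonov step with $\Delta\neq\emptyset$. We have $\ip z{r(\xi)}=\Phi$ and $t\|\T^*z\|^2\le\mu_0\Phi$. For $i\in\Delta$ we have $\|z_i\|\le\|h_i\|/\sqrt\gamma$ and $\eps\omega_i<\sqrt\gamma\|h_i\|/\tau$, so $\eps|z|_\omega\le\Phi/\tau$. By \eqref{smooth} and \eqref{par},
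\begin{equation}\label{dec1}
\Gamma_\eps(\xi)-\Gamma_\eps(\xi-tz)\ge\Big(1-\frac{\mu_0}{4\nu}-\frac{1+2\beta}\tau\Big)t\Phi=\frac{2\beta}\tau t\Phi\ge2\beta\eps|tz|_\omega .
\end{equation}
For a rescaling step, \eqref{smooth} and the choice of $\vartheta$ give
\begin{equation}\label{dec2}
\Gamma_\eps(\xi)-\Gamma_\eps((1-\vartheta)\xi)\ge\vartheta\mathfrak a(\xi)-\frac{\vartheta^2}{4\nu}\|\T^*\xi\|^2\ge\frac{\vartheta\mathfrak a(\xi)}2\ge\frac\beta2\eps|\vartheta\xi|_\omega .
\end{equation}
This proves monotonicity.

Since $\|\T_i^*z_i\|\le\|h_i\|$, we have $\|\T^*z\|^2\le q\Phi$ and so $t\ge\min\{\mu_0/q,\mu_1\}$. If $\Delta\ne\emptyset$ in Step 2, then $\Phi>\tau^2\eps^2\omega_{\min}^2/\Lambda^2$, and \eqref{dec1} gives the stated decrease. In Step 3 the value $\vartheta=1$ cannot occur, since \eqref{dec2} would give $\Gamma_0<\Gamma_\eps(\xi)\le\Gamma_0$. The decrease is therefore at least
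\[
\frac{\nu\,\mathfrak a(\xi)^2}{\|\T^*\xi\|^2}\ge\frac{\nu\beta^2\eps^2\omega_{\min}^2}{\Lambda^2},
\]
because $|\xi|_\omega\ge\omega_{\min}\|\xi\|$. As $\Gamma_\eps\ge0$, the algorithm stops.

At the output, $\Delta=\emptyset$ for $\gamma=\Lambda^2$. Since then $A_i\le2\Lambda^2I$, we obtain \eqref{P1}. Also $\mathfrak a(\lambda^+)\le\beta\eps|\lambda^+|_\omega\le\frac12\Gamma_\eps(\lambda^+)$ by \eqref{Glow}, so \eqref{Gid} gives \eqref{P2}.

Let $d=\Gamma_\eps(\lambda)-\Gamma_\eps(\lambda^+)$. Summing \eqref{dec1} and \eqref{dec2} over all steps gives $\eps|\lambda-\lambda^+|_\omega\le2d/\beta$. By the left inequality in \eqref{smooth},
\[
d\ge\nu\|u(\lambda)-u(\lambda^+)\|^2+\ip{\lambda-\lambda^+}{r(\lambda^+)}-(1+2\beta)\eps|\lambda-\lambda^+|_\omega .
\]
Since $\lambda-\lambda^+\in\W$, \eqref{P1} bounds the modulus of the inner product by $\sqrt2\tau\eps|\lambda-\lambda^+|_\omega$. This gives \eqref{P3}.
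\end{proof}

Lowering $\eps$ does not increase $\Gamma_\eps(\lambda)$. By induction, Lemma~\ref{l:inner} applies to every call made by Algorithm~\ref{outer}, and the current value of $\Gamma_\eps(\lambda)$ never increases.

\begin{lemma}\label{l:outer}
Along every sample path, Algorithm~\ref{outer} stops after finitely many steps. A successful round ends with
\begin{equation}\label{succ}
\Gamma_\eps(\lambda)\le2\Psi(4\tau\eps),
\end{equation}
and throughout every round
\begin{equation}\label{level}
\Gamma_\eps(\lambda)\le128\,\tau\nu\kappa^2\eps\delta .
\end{equation}
\end{lemma}
\begin{proof}
In a successful round, $\|\T\bar u-v\|\le4\tau\eps$. Monotonicity, \eqref{P2} and the convexity of $\f$ give
\[
\Gamma_\eps(\lambda^M)\le\frac1M\sum_{j<M}\Gamma_\eps(\lambda^j)\le2\big(\f(u^\dagger)-\f(\bar u)\big)\le2\Psi(4\tau\eps).
\]
Hence $\Gamma_\eps(\lambda)\le2\Psi(64\tau\eps)$ whenever the tolerance has just been lowered to $\eps$. The same holds at the start, by \eqref{G0} and $\|r(0)\|<16\eps$. Lemma~\ref{l:psi} and $\Psi(\delta)=\nu\kappa^2\delta^2$ now give \eqref{level}.

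Each round is finite, because $\eta_{i,b}\le\Lambda_i$ and Algorithm~\ref{inner} stops. At most $L+1$ rounds succeed. We claim that every failed round enlarges $\W$. Suppose that $\W$ does not grow in Step 2. Then all $\lambda^j$ satisfy \eqref{P1} for the same projectors, so the projection of $\bar r$ onto $\W$ has norm at most $\sqrt2\tau\eps$. If the round fails, it follows that $\bar r\notin\W$, and $\W$ grows in Step 3. Thus at most $\sum_id_i$ rounds fail.
\end{proof}

\subsection{The cost of a run}
We regard all the matrices $\Omega_{i,b}$ as drawn in advance. They generate a $\sigma$-algebra $\mathcal G$. The numbers $\eta_{i,b}$ and the projectors $Q_{i,b}$ are $\mathcal G$-measurable.

\begin{lemma}\label{l:probe}
There is a $\mathcal G$-measurable $\Theta\ge1$ with $\E\Theta^2\le4$ such that, almost surely,
\begin{equation}\label{reliable}
\|(I-Q_{i,b})\T_i\|\le\Theta\,\eta_{i,b}\qquad\text{for all $i$ and all $b\ge0$.}
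\end{equation}
For each $i$ and $k\ge0$ there is a deterministic $b$ with $2^bm_0\le4m_0+16k$ and $\E\eta_{i,b}^2\le6s_i(k)^2$.
\end{lemma}
\begin{proof}
Fix $i$ and $b\ge1$. Put $m=2^bm_0$, $B=(\T_i\T_i^*)^l$ and $F=(I-Q_{i,b-1})B$. The matrix $F$ is independent of $\Omega_{i,b}$. For a unit vector $w\perp\Ran Q_{i,b-1}$, Jensen's inequality gives
\[
\|\T_i^*w\|^{2l}=\ip w{\T_i\T_i^*w}^l\le\ip w{Bw}\le\|F\| .
\]
Let $x$ be a leading right singular vector of $F$, and put $\theta_{i,b}=m/\|\Omega_{i,b}^*x\|^2$. Then $m/\theta_{i,b}$ has the law $\chi_m^2$, and $\|F\Omega_{i,b}\|\ge\|F\|\,\|\Omega_{i,b}^*x\|$. Therefore
\[
\|(I-Q_{i,b-1})\T_i\|\le\|F\|^{1/(2l)}\le\theta_{i,b}^{1/(4l)}\,\hat\eta_{i,b}.
\]
The ranges of the $Q_{i,b}$ increase with $b$, so \eqref{reliable} holds with $\Theta=\max\{1,\sup_{i,b}\theta_{i,b}^{1/4}\}$. For $y\ge3$ we have $e/y^2<1/2$. The Chernoff bound and $2^{m_0-1}\ge2q$ give
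\[
\PP(\Theta^2>y)\le q\sum_{b\ge1}(e/y^2)^{2^{b-1}m_0}\le2q\,(e/y^2)^{m_0}\le e/y^2 .
\]
Hence $\E\Theta^2\le3+e/3\le4$.

For $k=0$ take $b=0$. For $k\ge1$ take the least $b\ge2$ with $2^{b-1}m_0\ge4k$. Then $8k\le m\le\max\{4m_0,16k\}$. Put $S=s_i(k)^{2l}$. Since $\sigma_j(B)=\sigma_j(\T_i)^{2l}$, we have $\sigma_{2k+1}(B)\le S$ and $\sum_{j>2k}\sigma_j(B)^2\le kS^2$. Apply \eqref{G1} to $\Omega_{i,b}$ and \eqref{G2} to $\Omega_{i,b-1}$. This gives
\[
\E\hat\eta_{i,b}^{2l}\le\E\|F\|+\frac{\E\|F\|_{\mathrm F}}{\sqrt m}\le\big(1+\sqrt2+e+\sqrt{3/8}\big)S\le6S .
\]
By Jensen's inequality, $\E\eta_{i,b}^2\le(6S)^{1/l}\le6s_i(k)^2$.
\end{proof}

The next lemma is the key estimate. Each visit sees only one block, but the averaged iterate has a small residual in all blocks together. The bound contains no factor $q$.

\begin{lemma}\label{l:fail}
Given $\mathcal G$ and the history before a round, that round fails with probability at most $512\,C_1\Theta^2\kappa^2\delta/(\alpha^2\eps)$.
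\end{lemma}
\begin{proof}
All expectations are conditional as in the statement. Write $u^j=u(\lambda^j)$ and $r^j=r(\lambda^j)$. Let $P_i^j$ be the projector onto $\W_i$ at the moment when $\lambda^j$ is returned. Put $y_i^j=(I-P_i^j)r_i^j$, and let $\hat y_i^j$ be the non-negative multiple of $y_i^j$ with norm $(\|y_i^j\|-\sqrt2\tau\eps\omega_i)_+$. These vectors are determined before $i_j$ is drawn, and they are uniformly bounded by \eqref{breg} and \eqref{Glow}.

By \eqref{P1} and orthogonality, $\|r_i^j-\hat y_i^j\|\le2\tau\eps\omega_i$. Hence $\|r^j-\hat y^j\|\le2\tau\eps$. Since $\bar r=\frac1M\sum_{j<M}r^j$, failure implies
\begin{equation}\label{failure}
\Big\|\sum_{j<M}\hat y^j\Big\|>M\tau\eps .
\end{equation}

Let $i=i_j$, suppose that $y_i^j\neq0$, and put $w=y_i^j/\|y_i^j\|$. The vector $w$ is orthogonal to $\Ran Q_{i,b_i}$, so $\|\T_i^*w\|\le\Theta\eta_{i,b_i}\le\Theta M_i/\alpha$. After the visit, $w$ belongs to $\W_i$. Thus \eqref{P1} gives
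\[
\|y_i^j\|-\sqrt2\tau\eps\omega_i\le\ip w{r_i^j-r_i^{j+1}}\le\frac{\Theta M_i}\alpha\|u^j-u^{j+1}\| .
\]
Divide by $\pi_i=M_i/M$, and use \eqref{P3} and \eqref{level}. The resulting sum telescopes:
\begin{equation}\label{sumy}
\sum_{j<M}\frac{\|\hat y_{i_j}^j\|^2}{\pi_{i_j}^2}\le\frac{\Theta^2M^2}{\alpha^2}\,\frac{C_1}\nu\,\Gamma_\eps(\lambda^0)\le\frac{128\,\tau C_1\Theta^2M^2\kappa^2\eps\delta}{\alpha^2}.
\end{equation}

Now write $\sum_j\hat y^j=S+S'$, where
\[
S_i=\sum_{j<M}\frac{\mathbf 1_{\{i_j=i\}}}{\pi_i}\,\hat y_i^j,\qquad
S_i'=\sum_{j<M}\Big(1-\frac{\mathbf 1_{\{i_j=i\}}}{\pi_i}\Big)\hat y_i^j .
\]
The terms of $S_i$ are mutually orthogonal: each is put into $\W_i$ at its visit, and later terms are orthogonal to $\W_i$. So $\|S\|^2$ equals the left side of \eqref{sumy}. The terms of $S_i'$ are martingale differences. Hence
\[
\E\|S'\|^2=\E\sum_{j<M}\sum_i\Big(\frac1{\pi_i}-1\Big)\|\hat y_i^j\|^2\le\E\sum_{j<M}\sum_i\frac{\|\hat y_i^j\|^2}{\pi_i}=\E\|S\|^2 .
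\]
It follows that $\E\|\sum_j\hat y^j\|^2\le4\,\E\|S\|^2$. Markov's inequality, \eqref{failure}, \eqref{sumy} and $\tau>1$ finish the proof.
\end{proof}

\begin{lemma}\label{l:effort}
Suppose that $\|r(0)\|>3\tau\delta$, and let $\alpha_*$ be the value of $\alpha$ in the last round. Then $\E[\alpha_*\mid\mathcal G]\le512\sqrt{C_1}\,\Theta\kappa$.
\end{lemma}
\begin{proof}
Put $\rho=\|r(0)\|>3\delta$. Then $\frac23\rho\le\rho-\delta\le\Lambda\|u(0)-u^\dagger\|$. By \eqref{G0} and Lemma~\ref{l:psi}, $\|u(0)-u^\dagger\|^2\le\frac43\rho\kappa^2\delta$. Together these give $16^L\le\rho/\delta\le3\Lambda^2\kappa^2$.

We condition on $\mathcal G$ and put $x_*=64\sqrt{C_1}\,\Theta\kappa$. To a round with $\eps=16^\ell\delta$ attach the number $x=4^\ell\alpha$. In the first round $x=4^L/\Lambda\le x_*$. After a failure $x$ is doubled, and after a success it is halved. By Lemma~\ref{l:fail}, a round with $x\ge x_*$ fails with conditional probability at most $1/8$.

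Let $X_\ell'$ and $X_\ell$ be the values of $x$ in the first and last rounds with $\eps=16^\ell\delta$. Let $y$ be the first of the numbers $X_\ell',2X_\ell',4X_\ell',\dots$ that is at least $x_*$. Then $y\le X_\ell'+2x_*$. The event $X_\ell\ge2^jy$ requires $j$ failures with $x\ge x_*$, so it has conditional probability at most $8^{-j}$. Therefore
\[
\E[X_\ell\mid\mathcal G]\le\sum_{j\ge0}2^j8^{-j}\,\E[y\mid\mathcal G]\le\tfrac43\big(\E[X_\ell'\mid\mathcal G]+2x_*\big).
\]
We have $X_L'\le x_*$ and $X'_{\ell-1}=X_\ell/2$. Downward induction gives $\E[X_\ell\mid\mathcal G]\le8x_*$ for all $\ell$. Finally, $X_0=\alpha_*$.
\end{proof}

\subsection{Regularization property and blockwise complexity}

\begin{theorem}\label{main}
Let the assumptions following \eqref{sys} and the parameter condition \eqref{par} hold, and let $l\ge1$. Then Algorithm~\ref{outer} stops along every sample path. With a constant $C$ depending only on $\tau,\mu_0,\mu_1,\nu$, the following statements hold.
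\begin{enumerate}[\rm(i)]
\item Along every sample path,
\[
\nu\|u^\delta-u^\dagger\|^2\le D_\f^{\zeta^\delta}(u^\dagger,u^\delta)\le8\tau\,\Psi(\delta).
\]
In particular, both errors tend to zero as $\delta\to0$, uniformly over all sample paths and all admissible data.
\item For each $i$, with $\kappa$ and $n_i$ as in \eqref{Psi} and \eqref{ni},
\[
\E\dim\W_i\le\E\mathcal N_i\le C\,l\,\big(n_i+\log(2q+\Lambda\kappa)\big).
\]
\item Along every sample path, the total number of cycles of Algorithm~\ref{inner} is at most $\sum_i\mathcal N_i+Cq\Lambda^2\kappa^2/\omega_{\min}^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Termination was shown in Lemma~\ref{l:outer}. If $\|r(0)\|\le3\tau\delta$, then (i) follows from \eqref{G0} and Lemma~\ref{l:psi}, and (ii) and (iii) are trivial. So assume that $\|r(0)\|>3\tau\delta$.

(i) Combine \eqref{breg}, \eqref{Glow} and \eqref{succ} for $\eps=\delta$, and use Lemma~\ref{l:psi}.

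(ii) Let $K=1+\log_2(\Lambda\alpha_*)$ be the number of rounds, and let $m_i^*$ be the final value of $2^{b_i}m_0$. A probe with $m$ columns costs at most $(2l+1)m$ products, including those needed to update $\T_i^*U_i$. So all probes of block $i$ cost at most $(4l+2)m_i^*$. Each visit to block $i$ and each test costs at most two products with this block, and $r(0)$ costs one.

Given the past, the mean number of visits to block $i$ in a round is $M_i\le1+\alpha\eta_{i,b_i}$. Consider the rounds in which $b_i$ has a given value $b$ after Step 1. In these rounds $\eta_{i,b_i}$ is constant, $\alpha$ doubles each time, and $\alpha\eta_{i,b}\le2^bm_0$. The numbers $\alpha\eta_{i,b}$ therefore add up to at most $2^{b+1}m_0$. Summing over $b$ shows that the sum of $M_i$ over all rounds is at most $K+4m_i^*$. Hence
\begin{equation}\label{count}
\E\mathcal N_i\le1+14\,l\,\E m_i^*+4\,\E K .
\end{equation}

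Fix $k\ge0$ and take $b$ from Lemma~\ref{l:probe}. If the final value of $b_i$ exceeds $b$, the inequality that triggered the last probe gives $m_i^*/2<\alpha_*\eta_{i,b}$. So in all cases $m_i^*\le2^bm_0+2\alpha_*\eta_{i,b}$. By Lemmas~\ref{l:probe} and~\ref{l:effort} and the Cauchy--Schwarz inequality,
\[
\E m_i^*\le4m_0+16k+C\kappa\,\E[\Theta\eta_{i,b}]\le4m_0+16k+C\kappa s_i(k).
\]
Jensen's inequality and the same lemmas give $\E K\le1+\log_2(C\Lambda\kappa)$. Insert both bounds in \eqref{count} and minimize over $k$.

(iii) A round makes $M+1$ calls to Algorithm~\ref{inner} and forms at least $M+q$ products. So the number of last cycles is at most $\sum_i\mathcal N_i$. By Lemma~\ref{l:inner} and \eqref{level}, the number of other cycles with tolerance $\eps$ is at most $Cq\Lambda^2\kappa^2\omega_{\min}^{-2}\,\delta/\eps$. Sum over $\eps=16^\ell\delta$.
\end{proof}

\begin{remark}\label{r:rates}
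Suppose that $\Psi(s)\le Rs^p$ with $0<p\le1$. Then $\|u^\delta-u^\dagger\|=O(\delta^{p/2})$ on every path, and $\kappa\le\sqrt{R/\nu}\,\delta^{p/2-1}$. If $\sigma_j(\T_i)\le\Lambda_ij^{-a_i}$ with $4la_i>1$, comparison with an integral gives $s_i(k)\le(4la_i-1)^{-1/(4l)}\Lambda_ik^{-a_i}$. Balancing the two terms in \eqref{ni} yields
\begin{equation}\label{poly}
\E\sum_i\mathcal N_i\lesssim\sum_i(\Lambda_i\kappa)^{1/(1+a_i)}+q\log(2q+\Lambda\kappa),
\end{equation}
with a constant that also depends on $l$ and the $a_i$. The choice $k=0$ covers blocks with $a_i=0$. Exponential decay gives $n_i\lesssim\log(2+\Lambda_i\kappa)$. The term $(\Lambda_i\kappa)^{1/(1+a_i)}$ has the order of the conjugate gradient bound for a single equation with a quadratic penalty \cite[Chapter 7]{EHN}.
\end{remark}

\begin{remark}
If fixed projected matrices $\T_i^l$ define a solvable system, as assumed in \cite{VBG}, Theorem~\ref{main} can be applied with $\T_i^l$ in place of $\T_i$. The modified method then reaches the same limit as in \cite{VBG}, but on every path and with an error bound.
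\end{remark}

\section{Lower Bounds}\label{s:lower}

We now consider arbitrary randomized algorithms that learn about the operators only through products with vectors. The vectors and the number of products may be chosen adaptively. The Gaussian probes of Algorithm~\ref{outer} are allowed in this model.

\begin{lemma}\label{l:gauss}
There are absolute constants $c_1,c_2>0$ with the following property. For each $N\ge4$ there is a random invertible $N\times N$ matrix $Z$ with
\begin{equation}\label{good}
\|Z\|\le c_1\sqrt N,\qquad\|Z^{-1}\|\le c_1\sqrt N,\qquad\|Z^{-1}e_N\|\le c_1,
\end{equation}
such that every algorithm that forms $k$ products with $Z$ or $Z^*$ and returns $\hat x$ satisfies
\[
\E\big[\|\hat x-Z^{-1}e_N\|^2+k/N\big]\ge c_2 .
\]
\end{lemma}
\begin{proof}
First let $Z$ be Gaussian. Let $A$ consist of its first $N-1$ rows, let $g^*$ be its last row, and let $z$ be a unit vector in $\ker A$. Then $x^\dagger:=Z^{-1}e_N=z/\ip gz$. Fix $g$ and the random choices of the algorithm. Each product is then determined by one query $Ax$ or $A^*y$. Put $k_0=\lfloor N/4\rfloor\ge N/8$. If the algorithm stops after fewer than $k_0$ queries, let it query $A\hat x$ next. Pad or truncate the sequence to exactly $k_0$ queries.

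We construct $j$-dimensional subspaces $X_j\subset\R^N$ and $Y_j\subset\R^{N-1}$, starting from $j=0$. Let $\mathcal F_j$ record these subspaces together with $A|_{X_j}$ and $A^*|_{Y_j}$. Put $A_j=P_{Y_j^\perp}A|_{X_j^\perp}$ and $z_j=P_{X_j^\perp}z$. We maintain three properties:
\begin{enumerate}[(a)]
\item the first $j$ query vectors lie in $X_j$ or $Y_j$, according to their type;
\item given $\mathcal F_j$, the matrix $A_j$ is Gaussian of size $(N-1-j)\times(N-j)$;
\item $A_jz_j=0$.
\end{enumerate}
If the next query is $Ax$, choose a unit $x'\in X_j^\perp$ with $x\in X_j+\R x'$. Reveal $A_jx'$, put $y'=A_jx'/\|A_jx'\|$, and reveal $A_j^*y'$. If the next query is $A^*y$, choose a unit $y'\in Y_j^\perp$ with $y\in Y_j+\R y'$. Reveal $A_j^*y'$, put $x'=A_j^*y'/\|A_j^*y'\|$, and reveal $A_jx'$. In both cases add $x'$ to $X_j$ and $y'$ to $Y_j$.

Property (a) is clear. Property (b) follows from rotation invariance, because one row and one column are revealed, each chosen from information already available. For (c), note that
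\[
0=P_{Y_{j+1}^\perp}A_jz_j=A_{j+1}z_{j+1}+\ip z{x'}\,P_{Y_{j+1}^\perp}A_jx' .
\]
In the first case the last term vanishes because $A_jx'$ is parallel to $y'$. In the second case it vanishes because $0=\ip{y'}{A_jz_j}=\|A_j^*y'\|\ip z{x'}$.

Thus $\ip z{x'}=0$ in the second case. In the first case $x'$ is $\mathcal F_j$-measurable. By (b) and (c), $z_j$ lies on a line that is uniformly distributed in $X_j^\perp$ given $\mathcal F_j$. Since $\|z_j\|\le1$, we get $\E[\ip z{x'}^2\mid\mathcal F_j]\le1/(N-j)$. Summing over $j<k_0$ gives $\E\|P_{X_{k_0}}z\|^2\le1/3$.

If $k<k_0$ and $\|\hat x-x^\dagger\|\le\|x^\dagger\|/2$, then $\hat x\in X_{k_0}$, and so $\|P_{X_{k_0}}z\|^2\ge3/4$. By Markov's inequality this has probability at most $4/9$.

The variable $\ip gz$ is standard normal. By \eqref{G1} and the bound on $\|Z^{-1}\|$ in Section~\ref{s:prelim}, there is an absolute $c_1\ge2$ such that \eqref{good} and $\|x^\dagger\|\ge1/c_1$ hold with probability at least $17/18$. Condition $Z$ on this event. Under the conditioned law, with probability at least $5/9-1/18=1/2$, either $k\ge N/8$ or $\|\hat x-x^\dagger\|\ge1/(2c_1)$. The claim follows with $c_2=1/(8c_1^2)$.
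\end{proof}

Let $0<p\le1$ and $R,\delta>0$, and put $\bar\kappa=\sqrt R\,\delta^{p/2-1}$. Given positive non-increasing sequences $(\rho_{i,j})_{j\ge1}$, let $\mathcal P$ be the class of problems \eqref{sys}, of any dimensions, with total noise level $\delta$ and
\[
\f=\tfrac12\|\cdot\|^2,\qquad\sigma_j(\T_i)\le\rho_{i,j},\qquad\Psi(s)\le Rs^p\quad(s\ge0).
\]
On $\mathcal P$ we have $\kappa\le\sqrt2\,\bar\kappa$, and Algorithm~\ref{outer} achieves $\|u^\delta-u^\dagger\|^2\le16\tau R\delta^p$.

\begin{theorem}\label{lower}
For each $H>0$ there is $\theta=\theta(H,p)>0$ such that the following holds for every randomized algorithm with $\E\|\hat u-u^\dagger\|^2\le HR\delta^p$ on $\mathcal P$.
\begin{enumerate}[\rm(i)]
\item For each $i$, let $N_i$ be either zero or an integer with $4\le N_i\le\theta\bar\kappa\rho_{i,N_i}$. Then on some problem in $\mathcal P$, the expected number of products with the $\T_i$ and $\T_i^*$ is at least $\frac{c_2}2\sum_iN_i$.
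\item Let $\rho_{i,j}=\rho_j$ for all $i$, and let $m$ be an integer with $4\le qm\le\theta\bar\kappa\rho_m$. If the algorithm uses only products with $\T$ and $\T^*$, then on some problem in $\mathcal P$ it forms at least $\frac{c_2}2qm$ of them in expectation. This amounts to $\frac{c_2}2q^2m$ products with single blocks.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We may assume that $N=\sum_iN_i>0$. Set $\T_i=0$ and $v_i=0$ when $N_i=0$. For the other indices take independent matrices $Z_i$ of size $N_i$ from Lemma~\ref{l:gauss}. Define $h>0$ by $h^2N=2HR\delta^p/c_2$. On $\U=\prod_i\R^{N_i}$ put
\[
\T_iu=\frac{\rho_{i,N_i}}{c_1\sqrt{N_i}}\,Z_iu_i,\qquad v_i^\delta=v_i=\frac{h\rho_{i,N_i}}{c_1}\,e_{N_i}.
\]
The data are deterministic, and $u_i^\dagger=h\sqrt{N_i}\,Z_i^{-1}e_{N_i}$. By \eqref{good}, we have $\sigma_j(\T_i)\le\rho_{i,j}$ and $\|u^\dagger\|^2\le c_1^2h^2N$. Also $u^\dagger=\T^*\lambda^\dagger$ for some $\lambda^\dagger$ with $\|\lambda^\dagger\|\le c_1^2\theta\bar\kappa\|u^\dagger\|$. Using \eqref{bench} and $\f\ge0$, we get
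\[
\Psi(s)\le\min\{\|u^\dagger\|^2,s\|\lambda^\dagger\|\}\le\|u^\dagger\|^{2-p}(c_1^2\theta\bar\kappa s)^p\le\Big(\frac{2Hc_1^2}{c_2}\Big)^{1-p/2}(c_1^2\theta)^p\,Rs^p .
\]
For $\theta$ small in terms of $H$ and $p$, every realization therefore lies in $\mathcal P$.

Let $k_i$ be the number of products with block $i$. By simulating the other blocks we obtain an algorithm for $Z_i$ alone. Lemma~\ref{l:gauss} gives
\[
\E\|\hat u_i-u_i^\dagger\|^2+h^2\,\E k_i\ge c_2h^2N_i .
\]
Sum over $i$ and use $\E\|\hat u-u^\dagger\|^2\le\frac12c_2h^2N$. We obtain $\E\sum_ik_i\ge c_2N/2$ on average over the problems, and hence for at least one of them.

(ii) Use the construction in (i) with a single block of size $qm$ and norm at most $\rho_m$. Split its rows into $q$ groups of $m$ rows. Each group has rank at most $m$ and norm at most $\rho_m$, so the split problem belongs to $\mathcal P$. The bound in (i) now counts products with $\T$ and $\T^*$.
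\end{proof}

For $\rho_{i,j}=\Lambda_ij^{-a_i}$, take $N_i=\lfloor(\theta\bar\kappa\Lambda_i)^{1/(1+a_i)}\rfloor$ if this is at least $4$, and $N_i=0$ otherwise. Part (i) then shows that \eqref{poly} is optimal on $\mathcal P$, up to constants and its additive term.

For $\rho_{i,j}=j^{-a}$ and $\theta\bar\kappa\ge q\ge4$, take $m=\lfloor(\theta\bar\kappa/q)^{1/(1+a)}\rfloor$ in part (ii). An algorithm that treats the system as a single operator then needs at least a constant multiple of
\[
q^{a/(1+a)}\cdot q\,\bar\kappa^{1/(1+a)}
\]
block products in the worst case. If $4la>1$, Algorithm~\ref{outer} needs only $O(q\,\bar\kappa^{1/(1+a)})$ in expectation.

\section{Conclusion}\label{s:concl}

With growing subspaces and one rescaling step, randomized Krylov-projected iterated Tikhonov regularization converges to the solution of the original system and satisfies an a posteriori stopping guarantee on every sample path. Up to an additive logarithm, the number of products with each operator is governed by its own singular values and by $\kappa$.

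The results have limits. They give no rate for the unmodified algorithms of \cite{VBG}, and the probes use the adjoint, which \texttt{RIAT} avoids. Since $\Psi$ is concave, the error bound does not capture norm rates faster than $\sqrt\delta$. The number of cycles in Theorem~\ref{main}(iii) grows like $\kappa^2$, so the method is suited to problems in which operator products cost much more than proximal steps. We have not tested it numerically. Accelerating the projected iteration and allowing inexact proximal steps remain open.

\end{document}
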